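# Unbiased Distribution-Free Hamming Risk Estimation from One Complementary Label Takes Exactly Three Designed Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multi-labeled complementary label learning* (MLCLL), each training instance carries one irrelevant label out of $K\ge3$ labels. The unbiased risk estimator of Gao, Xu and Zhang assumes a specific law for the relevant labels. We determine how far its guarantees extend when the data distribution is arbitrary and the annotation rules can be designed. Each instance is sent to one of $r$ known, noise-free, instance-independent annotators. We construct three annotators that give an unbiased estimator for every label-wise loss, and prove that no two annotators do so, even for the Hamming loss. Two suffice if every instance has at least two irrelevant labels. We also find the minimax excess Hamming risk, optimized over annotators and learners, up to universal constants. For label-wise classes of VC dimension $d$ and $n\ge K^2d$ examples, it is

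$$K,\qquad \frac1{(n/d)^{1/(2\lceil K/2\rceil)}-1},\qquad K\sqrt{Kd/n}$$

for one, two and three annotators respectively. Thus the best pair of annotators has a logarithmic worst-case rate until the sample size is exponential in $K$.

## 1 Introduction

*Multi-label learning* (MLL) predicts a set of relevant labels for each instance. Full annotation is expensive because every label must be checked. MLCLL [Gao *et al.*, 2023] asks for much less: the annotator names a single label that does not apply.

Gao *et al.* [2023] derive an unbiased risk estimator and an estimation error bound for this problem. They assume that, given the instance and its complementary label $\bar y$, the relevant set is uniform over the nonempty sets that avoid $\bar y$. This restricts the task itself. No label can have conditional probability above $2^{K-2}/(2^{K-1}-1)\approx1/2$, and an average instance has about $K/2$ relevant labels.

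Can the same guarantees hold for every data distribution, still with one complementary label per instance? An example shows the difficulty. Suppose that images of some kind are marked "not car" half of the time and "not boat" otherwise. Perhaps none of them contains either object, or perhaps each contains exactly one. Separating these cases requires a comparison between annotators who choose differently.

We therefore let the data collector design $r$ annotators, that is, $r$ rules for choosing an irrelevant label. Each instance is still annotated only once. Our contributions are the following.

- We give three explicit annotators with a distribution-free unbiased estimator for every label-wise loss. Each annotator inspects at most three irrelevant labels. For every bound on the number of relevant labels, we find the smallest number of annotators that permits such an estimator (Theorem 1).
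- We determine the minimax excess Hamming risk for one, two and three annotators when $n\ge K^2d$. Further annotators gain at most a factor of order $\sqrt{\log K}$ (Theorem 2).
- We prove that, over unrestricted label sets, every pair of annotators needs exponentially large weights to achieve small bias (Theorem 3). The proof uses an iterated Borsuk–Ulam argument.

Section 2 discusses earlier work. Section 3 presents the estimator and the minimax rates, Section 4 gives the obstruction for two annotators, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

Complementary labels were introduced for multi-class learning, where one uniform annotator yields an unbiased estimator [Ishida *et al.*, 2017; 2019]. Mai *et al.* [2026] deliberately design the annotator in that setting.

For MLL, Gao *et al.* [2024] obtain consistency by assuming an invertible $K\times K$ relation between relevant and complementary labels. Zhu *et al.* [2025] study the consistency of a ranking loss under uniform and biased generation models. The closest positive result is that of Wang *et al.* [2026]. They rewrite the Hamming risk using class priors, assuming that each irrelevant label $j$ is revealed with a constant probability $p_j$. An annotator who reports exactly one label cannot satisfy this for all distributions, since the $p_j$ would have to sum to one on every set of irrelevant labels.

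The closest negative result is due to Hanneke *et al.* [2026], whose learner sees one element of a hidden set, chosen by an unknown demonstrator. They observe that singleton sets can imitate any law of demonstrations. Our bound for one annotator uses the same observation. It does not settle the case of two annotators, whose reports can have different laws.

Known corruption processes can be combined by stacking their transition matrices [van Rooyen and Williamson, 2018; Yoshida *et al.*, 2021]. Here three annotators give only $3K$ equations for $2^K-2$ label sets, so full inversion is unavailable in general. Our question is similar in spirit to that of Lu *et al.* [2019], who show that unbiased binary classification needs two unlabeled datasets.

Our lower bounds also use three established ideas. These are the duality between linear estimation and two-point testing [Donoho and Liu, 1991; Polyanskiy and Wu, 2019], antipodal arguments from the theory of widths [Pinkus, 1985], and information contraction in distributed estimation [Zhang *et al.*, 2013].

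## 3 The Proposed Approach

We first fix the setting (Sec. 3.1), then construct the annotators (Sec. 3.2), and finally state the estimator and its optimality (Sec. 3.3).

### 3.1 Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$, and let $\mathcal S$ be the family of nonempty proper subsets of $\mathcal Y$. An instance $x$ and its relevant set $Y\in\mathcal S$ follow an arbitrary distribution $p$. We write $Z=\mathcal Y\setminus Y$ for the irrelevant set and $\mathbf 1_Z$ for its indicator vector. The risk of a classifier $f$ is $R(f)=\mathbb E\,\mathcal L(f(x),Y)$, with a *label-wise* loss

$$\mathcal L(f(x),Y)=\sum_{j\in Y}\ell_j(x)+\sum_{j\in Z}\bar\ell_j(x).\tag{1}$$

This is the family of Gao *et al.* [2023], which includes the binary cross-entropy and mean absolute error losses. The *Hamming loss* is the case $f(x)\in\{0,1\}^K$, $\ell_j=1-f_j$ and $\bar\ell_j=f_j$. We do not divide it by $K$.

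An *annotator* assigns to each $Z\in\mathcal S$ a probability vector $T(Z)=(T(j|Z))_j$ supported on $Z$. A *design* consists of annotators $T_1,\dots,T_r$ and a distribution $\pi$ on $\{1,\dots,r\}$, all known to the learner. To generate an example, draw $(x,Y)\sim p$ and $t\sim\pi$ independently, and then draw $\bar y\sim T_t(Z)$. The learner sees $n$ independent copies of $(x,t,\bar y)$. Our constructions use uniform $\pi$, and our lower bounds allow any $\pi$.

Throughout, $m=\lceil K/2\rceil$ and $\log$ is the natural logarithm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 3.2 Recovering the Label Vector

The loss (1) is affine in $\mathbf 1_Z$, so it suffices to recover this vector in expectation. Given weights $w_{t,j}$, put

$$\hat z_j(Z)=\sum_{t=1}^r w_{t,j}\,T_t(j|Z).\tag{2}$$

The *bias* of the weights is $\max_{Z\in\mathcal S}\|\hat z(Z)-\mathbf 1_Z\|_1$.

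**Algorithm 1** Annotator $t\in\{1,2,3\}$

1. Scan the label list from both ends to find $a=\min Z$ and $b=\max Z$. If $a=b$, report this label and stop.
2. Draw $J$ uniformly from $\{a,\dots,b-1\}$. If $J$ is relevant, report $b$ and stop.
3. Annotator 1 reports $b$, and annotator 2 reports $a$. Annotator 3 reports $a$, $J$ or $b$ with probabilities $\frac{a-1}{K-1}$, $\frac{b-a}{K-1}$ and $\frac{K-b}{K-1}$.

The procedure inspects at most $|Y|+3$ labels.

**Lemma 1.** *For the annotators of Algorithm 1, the weights*

$$w_{1,j}=j+1-K,\qquad w_{2,j}=1-j,\qquad w_{3,j}=K-1$$

*satisfy $\hat z(Z)=\mathbf 1_Z$ for all $Z\in\mathcal S$.*

The proof is in Appendix A. Two annotators can approximate this identity, using larger weights.

**Lemma 2.** *(a) For each integer $k\ge2$, there are two annotators and weights $|w_{t,j}|\le ke^{K/(k-1)}$ such that $\hat z(Z)=\mathbf 1_Z$ whenever $|Z|\ge k$. Their bias is at most $k$.*

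*(b) For each $\eta\in(0,1/2]$, there are two annotators and weights $|w_{t,j}|\le2\eta^{1-\lceil j/2\rceil}$ with bias at most $4\eta$.*

The proof is in Appendix B.

### 3.3 Unbiased Risk Estimator

Define the complementary loss

$$\bar{\mathcal L}(f(x),t,\bar y)=\sum_{j=1}^K\ell_j(x)+r\,w_{t,\bar y}\big(\bar\ell_{\bar y}(x)-\ell_{\bar y}(x)\big).\tag{3}$$

A real-valued function of $(f(x),t,\bar y)$, of this form or any other, is *unbiased up to cardinality $s$* if its expectation equals $R(f)$ for every $f$ and every $p$ supported on $1\le|Y|\le s$. We assume that the losses involved are integrable.

**Theorem 1.** *The smallest number of annotators in a design with a Hamming risk estimator that is unbiased up to cardinality $s$ is*

$$\begin{cases}1,&s=1,\\ 2,&2\le s\le K-2,\\ 3,&s=K-1.\end{cases}$$

*With this many annotators and suitable weights, Eq. (3) is unbiased up to cardinality $s$ for every label-wise loss.*

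The proof is in Appendix C. The case $s=1$ is the known multi-class result [Ishida *et al.*, 2019]. The case $s=K-1$ places no restriction on $p$.

**Estimation Error Bound.** Let $\mathcal G$ be a class of $\{0,1\}$-valued functions with VC dimension $1\le d<\infty$, taken countable to avoid measurability issues. Let $\mathcal F=\mathcal G^K$. For the Hamming risk, define

$$\mathcal E_r(n)=\inf_{\text{designs with }r\text{ annotators}}\ \inf_{\hat f}\ \sup_p\Big[\mathbb E\,R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big].$$

The learner $\hat f$ may be randomized and may return classifiers outside $\mathcal F$.

**Theorem 2.** *For all $K\ge3$ and $n\ge K^2d$,*

$$\mathcal E_1(n)\asymp K,\qquad \mathcal E_2(n)\asymp\frac1{(n/d)^{1/(2m)}-1},\qquad \mathcal E_3(n)\asymp K\sqrt{\frac{Kd}{n}}.$$

*Moreover, $\mathcal E_r(n)\gtrsim K\sqrt{Kd/(n\log K)}$ for every $r$. The rates for $r=2,3$ are attained by minimizing the empirical mean of Eq. (3), with the designs of Lemma 2 (tuned to $n$) and Lemma 1 respectively.*

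The proof is in Appendix D. The rate for two annotators has two regimes:

$$\mathcal E_2(n)\asymp\begin{cases}K/\log(n/d),& n/d\le4^m,\\ (d/n)^{1/(2m)},& n/d\ge4^m.\end{cases}\tag{4}$$

With one annotator, no choice of loss, transition matrix or learner is consistent for all distributions. With two, the $n^{-1/2}$ rate is out of reach. Three annotators restore it without any assumption on $p$.

## 4 The Price of Bounded Weights

Gao *et al.* [2023] give up unbiasedness to obtain better-behaved gradients. In Eq. (3) the weights multiply the gradient, so it is natural to ask how much bias a bound on the weights forces.

Fix any two annotators. For $M\ge1$, define

$$\varepsilon(M)=\max_{\|g\|_\infty\le1}\ \min_{\|u\|_\infty,\|u'\|_\infty\le M}\ \max_{Z\in\mathcal S}\big|\langle T_1(Z),u\rangle+\langle T_2(Z),u'\rangle-\langle\mathbf 1_Z,g\rangle\big|.\tag{5}$$

Here $g_j$ plays the role of $\bar\ell_j-\ell_j$. The weights $u,u'$ may depend on $g$ arbitrarily, so the definition is not limited to the form (3).

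**Theorem 3.** *For every pair of annotators and every $M\ge1$,*

$$\text{(a)}\quad\varepsilon(M)\ge\frac{M^{-1/(m-1)}}{48},\qquad\qquad\text{(b)}\quad\varepsilon(M)+1\ge\frac{K}{216\lceil\log_2M\rceil+8}.$$

The proof is in Appendix E and does not use the other results. Both annotators must agree when $Z$ is a singleton, which leaves essentially one free weight vector. A vector that is constant on $Z$ cannot detect any difference between $T_1(Z)$ and $T_2(Z)$. We show that avoiding this forces the weights to spread over many scales.

## 5 Conclusion

One complementary label per instance supports distribution-free unbiased estimation of label-wise risks once the instances are shared among three designed annotators. Three is the minimum, and the Hamming rates for one, two and three annotators are determined up to constants for $n\ge K^2d$.

The positive results require annotators who follow their rules. The lower bounds for one, two and three annotators in Theorem 2 are worst-case statements that use instances with a single irrelevant label. Sharp rates under a cardinality bound, and losses that are not label-wise, remain open.

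## References

[Ahlswede and Gács, 1976] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[Donoho and Liu, 1991] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[Gao *et al.*, 2023] Y. Gao, M. Xu, and M.-L. Zhang. Unbiased risk estimator to multi-labeled complementary label learning. In *IJCAI*, 2023.

[Gao *et al.*, 2024] Y. Gao, M. Xu, and M.-L. Zhang. Complementary to multiple labels: A correlation-aware correction approach. *IEEE TPAMI*, 2024.

[Hanneke *et al.*, 2026] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

[Ishida *et al.*, 2017] T. Ishida, G. Niu, W. Hu, and M. Sugiyama. Learning from complementary labels. In *NeurIPS*, 2017.

[Ishida *et al.*, 2019] T. Ishida, G. Niu, A. K. Menon, and M. Sugiyama. Complementary-label learning for arbitrary losses and models. In *ICML*, 2019.

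[Lu *et al.*, 2019] N. Lu, G. Niu, A. K. Menon, and M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. In *ICLR*, 2019.

[Mai *et al.*, 2026] T.-H. Mai, C.-K. Chiang, H.-H. Shih, G. Niu, M. Sugiyama, and H.-T. Lin. Embracing biased transition matrices for complementary-label learning with many classes. arXiv:2605.15586, 2026.

[Pinkus, 1985] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[Polyanskiy and Wu, 2019] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[van der Vaart and Wellner, 1996] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[van Rooyen and Williamson, 2018] B. van Rooyen and R. Williamson. A theory of learning with corrupted labels. *JMLR*, 2018.

[Wang *et al.*, 2026] W. Wang, T. Ma, M.-K. Xie, G. Niu, and M. Sugiyama. Rethinking consistent multi-label classification under inexact supervision. In *ICLR*, 2026.

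[Yoshida *et al.*, 2021] S. M. Yoshida, T. Takenouchi, and M. Sugiyama. Lower-bounded proper losses for weakly supervised classification. In *ICML*, 2021.

[Zhang *et al.*, 2013] Y. Zhang, J. Duchi, M. Jordan, and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. In *NeurIPS*, 2013.

[Zhu *et al.*, 2025] J.-Y. Zhu, Y. Gao, M. Xu, and M.-L. Zhang. ComRank: Ranking loss for multi-label complementary label learning. In *NeurIPS*, 2025.

## A The Proof of Lemma 1

A label outside $Z$ is never reported, so $\hat z_j=0$ there. Since $\sum_tw_{t,j}=1$, the claim holds for singletons.

Otherwise, let $\rho=\Pr(J\in Z)=(|Z|-1)/(b-a)$. The reporting probabilities are:

| Label | $T_1$ | $T_2$ | $T_3$ |
|---|---|---|---|
| $a$ | $0$ | $\rho$ | $\frac{1+(a-1)\rho}{K-1}$ |
| $j\in Z$ with $a<j<b$ | $0$ | $0$ | $\frac1{K-1}$ |
| $b$ | $1$ | $1-\rho$ | $1-\frac{(b-1)\rho}{K-1}$ |

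Hence $\hat z_a=(1-a)\rho+1+(a-1)\rho=1$ and $\hat z_b=1-(1-b)\rho-(b-1)\rho=1$. The middle row gives $\hat z_j=1$. ∎

## B The Proof of Lemma 2

**(a)** Put $\gamma_j=(1-1/k)^{j-1}$, $w_{1,j}=k/\gamma_j$ and $w_{2,j}=k-k/\gamma_j$. The weight bound follows from $k/(k-1)\le e^{1/(k-1)}$. If $|Z|\ge k$, then

$$\min_{j\in Z}\gamma_j\le\frac1k\sum_{j\in Z}\gamma_j\le\max_{j\in Z}\gamma_j,$$

where the second inequality sums a geometric series. So some probability vector $T_2(Z)$ on $Z$ satisfies $\langle T_2(Z),\gamma\rangle=\frac1k\sum_{j\in Z}\gamma_j$. For $j\in Z$, set

$$T_1(j|Z)=\gamma_j/k+(1-\gamma_j)T_2(j|Z).$$

These numbers are nonnegative and sum to one, and substitution gives $\hat z_j=1$.

If $|Z|<k$, let both annotators be uniform on $Z$. Then $\hat z_j=k/|Z|$ on $Z$, and the error is $k-|Z|$.

**(b)** Give label $j$ the level $\lceil j/2\rceil$ and the value $q_j=\frac12\eta^{\lceil j/2\rceil-1}$. Annotator 1 owns the odd labels, and annotator 2 owns the even labels. Label $j$ has weight $1/q_j$ for its owner and weight $1-1/q_j$ for the other annotator.

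Given $Z$, consider the lowest level that it meets, and let $q$ be the value of that level. Each $j\in Z$ at a higher level is reported with probability $q_j$ by its owner and never by the other annotator. Thus $\hat z_j=1$ for these labels. They use a total probability $\sigma_t\le2\eta q\le1/2$ of annotator $t$.

The remaining probability $1-\sigma_t$ goes to the lowest level. If $Z$ has one label there, that label receives all of it. If $Z$ has two, each annotator gives the fraction $1/(2-q)$ to its own label and the rest to the other.

If $\sigma_1=\sigma_2=0$, the lowest labels have $\hat z_j=1$. In the two cases this follows from

$$\frac1q+\Big(1-\frac1q\Big)=1\qquad\text{and}\qquad\frac{1-(1-q)^2}{q(2-q)}=1.$$

In general, $\sigma_1$ and $\sigma_2$ shift each such $\hat z_j$ in opposite directions, by at most $\sigma_t/q\le2\eta$ each. At most two labels are affected, so the bias is at most $4\eta$. ∎

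## C The Proof of Theorem 1

*Sufficiency.* With uniform $\pi$,

$$\mathbb E[\bar{\mathcal L}\mid x,Y]=\sum_j\ell_j+\sum_j\hat z_j(Z)(\bar\ell_j-\ell_j).\tag{6}$$

This equals (1) when $\hat z(Z)=\mathbf 1_Z$. For $s=1$, use the uniform annotator with weight $K-1$. For $2\le s\le K-2$, use Lemma 2(a) with $k=K-s$. For $s=K-1$, use Lemma 1.

*Necessity.* Let $\bar{\mathcal L}$ be any unbiased Hamming estimator, and let $e_i$ be the $i$-th basis vector. The Hamming losses of the predictions $e_i$ and $0$ differ by $2\cdot\mathbb I[i\in Z]-1$. Taking $p$ to be a point mass gives, for every allowed $Z$,

$$\mathbb I[i\in Z]=\sum_{t,j}T_t(j|Z)\,\frac{\pi_t}2\big(1+\bar{\mathcal L}(e_i,t,j)-\bar{\mathcal L}(0,t,j)\big).$$

If $r=1$, all allowed vectors $\mathbf 1_Z$ therefore lie in the convex hull of $K$ points, which has dimension at most $K-1$. For $s\ge2$, their differences include every $e_i$, a contradiction.

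If $r=2$ and $s=K-1$, linear combinations of these identities give $\varepsilon(M)=0$ for some finite $M$. This contradicts Theorem 3(a). ∎

## D The Proof of Theorem 2

Write $\tau=n/d\ge K^2$. The claimed rate for $r=2$ is equivalent to (4), because $e^y-1\asymp y$ for $0<y\le\log2$ and $e^y-1\asymp e^y$ for $y\ge\log2$.

### D.1 Upper bounds

**Lemma 3.** *Suppose that the weights have bias at most $\varepsilon$, and let $\omega^2=\sum_j\max_tw_{t,j}^2$. An empirical minimizer of Eq. (3) over $\mathcal F$ has expected excess Hamming risk $\lesssim\varepsilon+(K+r\omega)/\sqrt\tau$.*

*Proof.* By (6), the mean of $\bar{\mathcal L}$ is within $\varepsilon$ of $R(f)$. Up to a term that does not depend on $f$, we have $\bar{\mathcal L}=\sum_j\xi_jf_j(x)$, where $\xi_j=2rw_{t,j}\mathbb I[\bar y=j]-1$.

For any square-integrable $\xi$, the maximal inequality for VC classes states that

$$\mathbb E\sup_{h\in\mathcal G}\big|(\mathbb E_n-\mathbb E)[\xi h(x)]\big|\lesssim\sqrt{d\,\mathbb E\xi^2/n},$$

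where $\mathbb E_n$ is the empirical mean [van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1]. By Cauchy–Schwarz,

$$\sum_j\sqrt{\mathbb E\xi_j^2}\le K+2r\sum_j\max_t|w_{t,j}|\sqrt{\Pr(\bar y=j)}\le K+2r\omega.$$

The excess risk is at most $2\varepsilon$ plus twice the uniform deviation, which proves the lemma. ∎

The bound $\mathcal E_1\le K$ is trivial. Lemma 1 has $\omega\le K^{3/2}$ and no bias, which gives the bound on $\mathcal E_3$.

For $r=2$ and $\tau\le4^m$, use Lemma 2(a) with $k=1+\lceil4K/\log\tau\rceil\lesssim K/\log\tau$. Then $\omega\le\sqrt K\,k\,\tau^{1/4}\le k\sqrt\tau$ and $K\le\sqrt\tau$. So the excess risk is $\lesssim k$.

For $r=2$ and $\tau\ge4^m$, use Lemma 2(b) with $\eta=\tau^{-1/(2m)}$. Both $\omega$ and $K$ are $\lesssim\eta^{1-m}$, and $\sqrt\tau=\eta^{-m}$. So the excess risk is $\lesssim\eta$.

### D.2 Two testing lemmas

Fix a design, and let $\mathcal E$ be its minimax excess risk. For a law $P$ of $Z$, the *regret* of a prediction $y\in\{0,1\}^K$ is its expected Hamming loss minus the smallest possible one. The first lemma is a form of Fano's method.

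**Lemma 4.** *Let $\mathcal V\subseteq\{\pm1\}^N$ with $\log|\mathcal V|\ge N/2$, and let $(P_v)_{v\in\mathcal V}$ be laws on $\mathcal S$. Assume the following.*

1. *Each prediction $y$ determines some $\hat v(y)\in\{\pm1\}^N$. For every $v$, the regret of $y$ under $P_v$ is at least $\Delta$ times the fraction of coordinates where $\hat v(y)$ and $v$ differ.*
2. *If $V$ is uniform on $\mathcal V$ and $Z\sim P_V$, then $I(V;\bar y)\le N/(4\tau)$ for each annotator.*

*Then $\mathcal E\ge\Delta/20$.*

*Proof.* Let $x$ be uniform on $d$ points shattered by $\mathcal G$. Give the $i$-th point the law $P_{V_i}$, with $V_1,\dots,V_d$ independent and uniform on $\mathcal V$. The class $\mathcal F$ contains a Bayes classifier.

The examples are conditionally independent given $V_{1:d}$, so their total information about $V_{1:d}$ is at most $nN/(4\tau)=Nd/4$. Thus $H(V_{1:d}\mid\text{data})\ge Nd/4$.

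Apply $\hat v$ to the learner's $d$ predictions, and let $\delta$ be the expected fraction of wrong signs. Let $H_2$ denote the binary entropy in nats. Subadditivity, Fano's inequality and concavity give $H(V_{1:d}\mid\text{data})\le Nd\,H_2(\delta)$. Since $H_2(1/20)<1/4$, we get $\delta\ge1/20$. The average excess risk is at least $\Delta\delta$. ∎

For a signed measure $\nu$ on $\mathcal S$, write $\mu(\nu)=\sum_Z\nu(Z)\mathbf 1_Z$ and $T_t\nu=\sum_Z\nu(Z)T_t(Z)$. We will use the standard bound $I(V;\bar y)\le\max_v\chi^2(T_tP_v\,\|\,Q)$, valid for any law $Q$ on $\mathcal Y$.

**Lemma 5.** *Suppose that $\nu$ has total mass zero, $\|\nu\|_1\le1$, and $\|T_t\nu\|_1\le(K\tau)^{-1/2}$ for all $t$. Then $\mathcal E\ge\|\mu(\nu)\|_1/80$.*

*Proof.* Mix equally a probability measure dominating $|\nu|$ and the uniform law on singletons. Then replace the sampled set by its complement with probability $1/2$. The resulting law $P_0$ has all label marginals equal to $1/2$. It satisfies $P_0\ge|\nu|/4$ and $(T_tP_0)_j\ge1/(4K)$.

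Let $P_\pm=P_0\pm\nu/4$, with marginals $1/2\pm\mu_j(\nu)/4$. The two regrets of any prediction sum to $\|\mu(\nu)\|_1/2$. Taking $\hat v$ to be the sign with the smaller regret gives condition 1, with $N=1$ and $\Delta=\|\mu(\nu)\|_1/4$. Condition 2 holds because

$$\chi^2(T_tP_\pm\,\|\,T_tP_0)\le4K\|T_t\nu/4\|_1^2\le1/(4\tau).\qquad∎$$

### D.3 Lower bounds

**One annotator.** Take $|Z|=K-1$ and $\nu=\frac12\big(\delta_Z-\sum_jT_1(j|Z)\delta_{\{j\}}\big)$, where $\delta_Z$ is a point mass. Then $T_1\nu=0$ and $\|\mu(\nu)\|_1=(K-2)/2$. Lemma 5 gives $\mathcal E\ge(K-2)/160$.

**Two annotators.** Write the inner maximum in (5) as a maximum over signed measures with $\|\nu\|_1\le1$. The bilinear minimax theorem gives

$$\varepsilon(M)=\max_{\|\nu\|_1\le1}\Big[\|\mu(\nu)\|_1-M\big(\|T_1\nu\|_1+\|T_2\nu\|_1\big)\Big].$$

Let $M\ge2$ and $\varepsilon_0=\min\{\varepsilon(M),M/\sqrt{K\tau}\}$. Scaling down a maximizer gives $\nu$ with

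$$\|\nu\|_1\le1,\qquad\|\mu(\nu)\|_1=\varepsilon_0,\qquad\|T_1\nu\|_1+\|T_2\nu\|_1\le\varepsilon_0/M.$$

Put $\nu'=\frac12\big(\nu-\sum_j(T_1\nu)_j\delta_{\{j\}}\big)$. This measure has total mass zero and $\|\nu'\|_1\le1$. It also satisfies $T_1\nu'=0$, $\|T_2\nu'\|_1\le\varepsilon_0/M$ and $\|\mu(\nu')\|_1\ge\varepsilon_0/4$. By Lemma 5,

$$\mathcal E\gtrsim\min\{\varepsilon(M),\,M/\sqrt{K\tau}\}.\tag{7}$$

First take $M=(K\tau)^{(m-1)/(2m)}\ge27^{1/4}>2$. Theorem 3(a) and $K^{1/(2m)}\le2$ give $\mathcal E\gtrsim\tau^{-1/(2m)}$. This settles the case $\tau\ge4^m$, and shows that $\mathcal E\gtrsim1$ when $\tau\le4^m$.

For $\tau\le4^m$, also take $M=\tau^2$. Then $M/\sqrt{K\tau}\ge K\ge\varepsilon(M)$, so (7) gives $\mathcal E\gtrsim\varepsilon(M)$. Combining the two bounds with Theorem 3(b) yields $\mathcal E\gtrsim\varepsilon(M)+1\gtrsim K/\log\tau$.

**Three annotators.** Let $B=1000$, and associate with each $Z$ the integer array $c_{t,j}=\lfloor KT_t(j|Z)/B\rfloor$. Each of its three rows sums to at most $K/B$. The number of possible arrays is therefore at most

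$$\binom{K+\lfloor K/B\rfloor}{K}^3\le\big(e(B+1)\big)^{3K/B}\le e^{0.09K}.$$

Since $|\mathcal S|=2^K-2\ge e^{0.59K}$, at least $e^{K/2}$ sets share one array. Let $\mathcal V$ consist of their sign vectors $v=2\mathbf 1_Z-\mathbf 1$.

Let $q$ be the probability vector proportional to $(1+\sum_tc_{t,j})_j$. Its normalizing constant is at most $2K$, so $T_t(j|Z)\le2Bq_j$ for all these sets. Let $P_0$ put mass $q_j/2$ on $\{j\}$ and mass $q_j/2$ on its complement, for each $j$. Define

$$P_v=(1-\theta)P_0+\theta\delta_Z,\qquad\theta^2=K/(16B\tau).$$

The marginals are $(1+\theta v_j)/2$, so condition 1 of Lemma 4 holds with $N=K$ and $\Delta=\theta K$. Since $T_tP_0\ge q/2$,

$$\chi^2(T_tP_v\,\|\,T_tP_0)=\theta^2\chi^2(T_t(Z)\,\|\,T_tP_0)\le4B\theta^2=K/(4\tau).$$

Hence $\mathcal E\gtrsim K\sqrt{K/\tau}$.

**Any number of annotators.** Let $N=K-2$ and $\mathcal V=\{\pm1\}^N$. Keep label $K-1$ relevant and label $K$ irrelevant. Under $P_v$, put each $j\le N$ in $Z$ independently with probability $(1+\theta v_j)/2$.

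We use the following strong data processing inequality [Ahlswede and Gács, 1976]. If $(V_j,X_j)$ are independent pairs of uniform signs with correlation $\theta$, and $V-X-W$ is a Markov chain, then $I(V;W)\le\theta^2I(X;W)$. It gives $I(V;\bar y)\le\theta^2\log K$.

Lemma 4 applies with $\theta^2=N/(4\tau\log K)$ and $\Delta=\theta N$. This completes the proof of Theorem 2. ∎

## E The Proof of Theorem 3

Write $\varepsilon=\varepsilon(M)$. Given $g$, take optimal $u,u'$ in (5). The singleton $Z=\{j\}$ gives $|u_j+u'_j-g_j|\le\varepsilon$. Eliminating $u'$ yields

$$\big|\langle T_1(Z)-T_2(Z),u\rangle+\langle T_2(Z)-\mathbf 1_Z,g\rangle\big|\le2\varepsilon\qquad\text{for all }Z\in\mathcal S.\tag{8}$$

Call $(g,u)$ *admissible* if $\|g\|_\infty\le1$, $\|u\|_\infty\le M$ and (8) holds. The admissible pairs form a convex, centrally symmetric set. Every $g\in[-1,1]^K$ occurs in some admissible pair.

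### E.1 Part (a)

We may assume that $\varepsilon\le1/4$. Take an admissible pair $(\mathbf 1,\sigma)$, and renumber the labels so that $\sigma_1\le\dots\le\sigma_K$. For $i<j$ and $Z=\{i,j\}$, put

$$D_{ij}=\sigma_j-\sigma_i,\qquad\beta=T_2(j|Z),\qquad\lambda=T_1(j|Z)-\beta\le1-\beta.$$

For this $Z$, inequality (8) reads

$$|\lambda(u_j-u_i)-\beta g_i-(1-\beta)g_j|\le2\varepsilon.$$

The pair $(\mathbf 1,\sigma)$ shows that $\lambda D_{ij}\in[1/2,3/2]$, so $\lambda>0$. Set $A_{ij}=\beta/\lambda$ and $B_{ij}=(1-\beta)/\lambda$. Then $A_{ij}\ge0$, $B_{ij}\ge1$ and $A_{ij}+B_{ij}\ge\frac23D_{ij}$. Every admissible pair satisfies

$$|u_j-u_i-A_{ij}g_i-B_{ij}g_j|\le4\varepsilon D_{ij}.\tag{9}$$

For $i<j<k$, take an admissible pair $(e_j,u)$. Apply (9) to each difference in the identity $(u_j-u_i)+(u_k-u_j)=u_k-u_i$. This gives

$$1\le B_{ij}+A_{jk}\le8\varepsilon D_{ik}.\tag{10}$$

For $i<j<k<l$, inequality (10) gives $A_{jk}\le8\varepsilon D_{ik}$ and $B_{jk}\le8\varepsilon D_{jl}$. Therefore

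$$D_{jk}\le\tfrac32(A_{jk}+B_{jk})\le24\varepsilon D_{il}.\tag{11}$$

Start from (10) for the triple $(m-1,m,m+1)$, and widen the interval $m-2$ times using (11). Since $2m-1\le K$, we obtain

$$1\le(24\varepsilon)^{m-1}D_{1,2m-1}\le2M(24\varepsilon)^{m-1}.$$

This implies (a).

### E.2 Part (b)

Put $E=2\varepsilon+2$. Every admissible pair and every nonempty $Z\subseteq\mathcal Y$ satisfy

$$\Big|\sum_{j\in Z}g_j\Big|\le E+\max_{j\in Z}u_j-\min_{j\in Z}u_j.\tag{12}$$

For proper $Z$, this follows from (8), even with $E-1$ in place of $E$. For $Z=\mathcal Y$, drop one label and add back its contribution, which is at most one.

*An odd selection.* For each vertex $g$ of $[-1,1]^K$, choose an admissible partner $u(g)$, with $u(-g)=-u(g)$. Extend $u$ multilinearly to the cube. The extension is odd and continuous, and $(g,u(g))$ is admissible by convexity.

*Maps that force ties.* For $0\le k<K$, define $\Psi_k:\mathbb R^K\to\mathbb R^k$ as follows. Let $h(z)$ be the $(k+1)$-th largest of the numbers $|z_j|$. Form the vector with entries $\operatorname{sign}(z_j)(|z_j|-h(z))_+$, which has at most $k$ nonzero entries. Multiply it by a $k\times K$ Vandermonde matrix with distinct nodes, any $k$ columns of which are independent.

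The map $\Psi_k$ is odd and continuous. If $\Psi_k(z)=0$, then at least $k+1$ coordinates of $z$ have modulus $\|z\|_\infty$.

*Reachable scales.* Let $\Sigma=\{g:\|g\|_\infty=1\}$. For $0\le k<K$ and $\rho>0$, call $(k,\rho)$ *reachable* if there is an odd continuous map $\psi:\Sigma\to\mathbb R^k$ such that $\|u(g)\|_\infty\le\rho$ at every zero $g$ of $\psi$. The pair $(0,M)$ is reachable.

The Borsuk–Ulam theorem states that every odd continuous map $\Sigma\to\mathbb R^{K-1}$ has a zero. If $(k,\rho)$ is reachable, apply it to $(\psi,\Psi_{K-1-k})$. We obtain a point $g^0$ and a set $I$ such that, with $u^0=u(g^0)$,

$$\|u^0\|_\infty\le\rho,\qquad|I|\ge K-k,\qquad|g^0_j|=1\ \text{ for }j\in I.\tag{13}$$

**Claim.** *Let $L=\lfloor108E\rfloor$. If $(k,\rho)$ is reachable and $k+L<K$, then $(k+L,\rho/2)$ is reachable.*

To prove the claim, take $g^0$, $u^0$ and $I$ from (13). Choose $\alpha_j\in(0,\rho/4]$ so that $u^0_j+\alpha_j$ is an integer multiple of $\rho/4$. These multiples take at most nine values. Define the odd continuous map

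$$\psi'(g)=\Psi_{k+L}\big((u_j(g)/\alpha_j)_{j}\big).$$

Suppose, for contradiction, that $\psi'(g)=0$ and $\|u(g)\|_\infty>\rho/2$. Define $\theta$ by $1/\theta=\max_j|u_j(g)|/\alpha_j$, so that $\theta<1/2$. Then $\theta|u_j(g)|=\alpha_j$ on a set $J$ of at least $k+L+1$ labels. Hence $|I\cap J|\ge L+1>108E$.

Partition $I\cap J$ by the sign of $g_j^0$, the sign of $u_j(g)$ and the value of $u_j^0+\alpha_j$. There are at most $36$ classes, so some class $Z$ has $|Z|>3E$. Let $\zeta$ be the common sign of $u_j(g)$ on $Z$. By convexity and symmetry, the pair

$$\frac1{1+\theta}\big(g^0+\zeta\theta g,\ \ u^0+\zeta\theta u(g)\big)$$

is admissible. Its second component is constant on $Z$. On $Z$, the entries of its first component have a common sign and modulus at least $(1-\theta)/(1+\theta)\ge1/3$. Inequality (12) now gives $|Z|\le3E$. This contradiction proves the claim.

*Conclusion.* Let $N=\lceil\log_2M\rceil$. If $NL<K$, applying the claim $N$ times shows that $(NL,1)$ is reachable. In (13) we then have $\|u^0\|_\infty\le1$. By (12), each of the two sign classes of $g^0$ in $I$ has at most $E+2\le2E$ labels. Hence $K-NL\le4E$.

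This last inequality also holds when $NL\ge K$. In both cases,

$$K\le(108N+4)E=(216N+8)(\varepsilon+1),$$

which is (b). ∎
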